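# A HYBRID SCHEME FOR SPLIT VARIATIONAL INCLUSION AND GENERAL SYSTEMS OF VARIATIONAL INEQUALITIES: HOW THE CONSTRAINT SET DETERMINES THE PARAMETER RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract** We approximate a common solution of a split variational inclusion, a fixed point problem for a strict pseudocontraction, and a general system of two variational inequalities with $\eta_i$-inverse strongly monotone mappings and parameters $\mu_i$. Deepho's theorem for this problem requires $a_i:=\mu_i/(2\eta_i)<1$. To every nonempty closed convex subset $C$ of a separable Hilbert space we attach a number $c(C)\in[0,1]$, defined by Friedrichs angles. Under mild control conditions, our scheme converges strongly to the viscosity solution whenever a common solution exists and
$$a_1a_2+c(C)\,|1-a_1|\,|1-a_2|\le 1 .$$
If $C$ is neither affine nor contained in a line, this inequality is also necessary for the viscosity solution to exist for all such data. For boxes and for order intervals of $L^2$ it reads $\mu_1\mu_2\le4\eta_1\eta_2$. In finite dimensions, $c(C)<1$ characterizes polyhedra and $c(C)=0$ characterizes rectangular boxes.

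**MSC:** 47H09; 47H10; 47J40

**Keywords:** split variational inclusion; general system of variational inequalities; viscosity approximation; Friedrichs angle

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subseteq H_1$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We consider three problems.

The first is to find a point of $Fix(S)$, where $S:C\to C$ is $k$-strictly pseudocontractive. This means that $0\le k<1$ and
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad x,y\in C.$$

The second is the split variational inclusion problem [1, 2]. Given maximal monotone operators $B_i$ on $H_i$ and a bounded linear operator $A:H_1\to H_2$, one seeks a point of
$$\bar\Gamma=\{x\in H_1:\ 0\in B_1x,\ 0\in B_2(Ax)\}.$$
We write $J_\lambda^{B_i}=(I+\lambda B_i)^{-1}$ for $\lambda>0$.

The third is the general system of variational inequalities of Ceng, Wang and Yao [3]. Let $D_i:C\to H_1$ be $\eta_i$-inverse strongly monotone, that is, $\langle D_ix-D_iy,x-y\rangle\ge\eta_i\|D_ix-D_iy\|^2$ with $\eta_i>0$, and let $\mu_i>0$. One seeks $(x,y)\in C\times C$ such that
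$$\langle\mu_1D_1y+x-y,\ p-x\rangle\ge0,\qquad\langle\mu_2D_2x+y-x,\ p-y\rangle\ge0\qquad\forall p\in C. \tag{1.1}$$
Equivalently, $x=P_C(y-\mu_1D_1y)$ and $y=P_C(x-\mu_2D_2x)$. Thus the first components of the solutions form the set
$$\mathcal G=Fix(G),\qquad G=P_C(I-\mu_1D_1)P_C(I-\mu_2D_2).$$
In general $\mathcal G$ depends on $\mu_1,\mu_2$, so a restriction on these numbers restricts the problems that can be solved. We put
$$a_i=\frac{\mu_i}{2\eta_i},\qquad b_i=1-a_i,\qquad\Omega=Fix(S)\cap\bar\Gamma\cap\mathcal G .$$

Given a $\rho$-contraction $K:C\to C$, viscosity methods [4] look for the *viscosity solution*, that is, a point $\bar x$ with
$$\bar x\in\Omega,\qquad\langle K\bar x-\bar x,\ p-\bar x\rangle\le0\quad\forall p\in\Omega. \tag{1.2}$$
If $\Omega$ is nonempty, closed and convex, this is the unique fixed point of $P_\Omega K$.

Ceng, Wang and Yao [3] treated (1.1) together with a nonexpansive mapping. Strict pseudocontractions were included by Yao, Liou and Kang [5] and by Ceng, Guu and Yao [6]. Kazmi and Rizvi [7] gave a viscosity method for the split inclusion. Deepho combined the three problems as follows.

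**Theorem D** [8, Theorem 3.1]. *Let $\Omega\ne\emptyset$, $a_1,a_2<1$, $\rho<\frac12$ and $0<\xi\|A\|^2<1$. Let*
$$\begin{cases}z_n=J_\lambda^{B_1}(x_n+\xi A^*(J_\lambda^{B_2}-I)Ax_n),\\ y_n=\alpha_nKx_n+(1-\alpha_n)Gz_n,\\ x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nSy_n,\end{cases}\tag{1.3}$$
*where the coefficients lie in $[0,1]$ and satisfy*

*(i) $\beta_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)k\le\gamma_n$;*

*(ii) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

*(iii) $0<\liminf\beta_n\le\limsup\beta_n<1$ and $\liminf\delta_n>0$;*

*(iv) $\gamma_{n+1}/(1-\beta_{n+1})-\gamma_n/(1-\beta_n)\to0$.*

*Then $x_n\to\bar x=P_\Omega K\bar x$ if and only if $\|y_n-z_n\|\to0$.*

Condition (iv), the bound $\rho<\frac12$ and the test on $\|y_n-z_n\|$ can be removed by the methods of [9, 10]. Sulaver [11, Theorem 4.3] gives a recent result of this kind for a related problem. It still assumes $a_1,a_2<1$.

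Larger parameters can be reached through the composition rule for conically averaged mappings of Bartz, Dao and Phan [12, Proposition 2.5] and Giselsson and Moursi [13, Theorem 4.2]; see also [14]. Two applications of this rule show that $I-(I-\mu_1D_1)P_C(I-\mu_2D_2)$ is inverse strongly monotone when $a_1+a_2<2$. For $C=H_1$ the rule gives the range $a_1a_2<1$. In the constrained case it uses only the firm nonexpansiveness of $P_C$, so it cannot distinguish a box from a ball.

We show that the shape of $C$ matters, and that it enters through one number $c(C)\in[0,1]$ (Definition 2.4). Our condition is
$$a_1a_2+c(C)\,|1-a_1|\,|1-a_2|\le1. \tag{1.4}$$
Since $a_1a_2-b_1b_2=a_1+a_2-1$, inspection of the signs of $b_1,b_2$ shows that (1.4) is equivalent to $a_1+a_2\le2$ when $c(C)=1$. For smaller $c(C)$ it is weaker. We claim no novelty for the range $a_1+a_2\le2$; our subject is what happens beyond it.

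Scheme (1.3) itself can diverge when $a_2>1$ (Remark 4.5), so we replace the step $G$. Define the *coupled projection* $\Pi(v,w)=(x,y)$ by
$$x=P_C(b_1y+a_1w),\qquad y=P_C(b_2x+a_2v). \tag{1.5}$$
Put $R_i=I-2\eta_iD_i$ and
$$\mathcal N(x,y)=\Pi(R_2x,R_1y),\qquad\|(x,y)\|_a^2=a_2\|x\|^2+a_1\|y\|^2 .$$
Starting from $x_0,w_0\in C$, we iterate
$$\begin{cases}z_n=P_CJ_\lambda^{B_1}(x_n+\xi A^*(J_\lambda^{B_2}-I)Ax_n),\\ (u_n,v_n)\in C\times C,\quad\|(u_n,v_n)-\mathcal N(z_n,w_n)\|_a\le\varepsilon_n\alpha_n,\\ y_n=\alpha_nKx_n+(1-\alpha_n)\frac{z_n+u_n}2,\\ x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nSy_n,\\ w_{n+1}=\beta_nw_n+(1-\beta_n)\frac{w_n+v_n}2 .\end{cases}\tag{1.6}$$
Each iteration evaluates $D_1$ and $D_2$ once. The mapping $\Pi$ is computed by a linearly convergent iteration involving only $P_C$. For order intervals it is given exactly by three projections.

Theorem 3.1 proves strong convergence of (1.6) when $\Omega\neq\emptyset$ and (1.4) holds, under weaker control conditions than those of Theorem D. Theorem 3.2 shows that (1.4) cannot be weakened for any individual set $C$ in a separable space, affine sets and subsets of a line excepted. For example, with $a_1=\frac12$ the admissible values of $a_2$ are:

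| Theorem D, any $C$ | disc | equilateral triangle | box | affine subspace |
|---|---|---|---|---|
| $a_2<1$ | $a_2\le\frac32$ | $a_2\le\frac53$ | $a_2\le2$ | every $a_2$ |

The construction of $\mathcal N$ from two nonexpansive factors is modelled on Peaceman–Rachford splitting [15]. The Friedrichs angle is classical in the theory of alternating projections [16]. To our knowledge, the number $c(C)$, Lemma 2.5 and the resulting parameter range are new.

## 2. Preliminaries

For $p\in C$ we have
$$p=P_Cz\iff\langle z-p,q-p\rangle\le0\quad\forall q\in C. \tag{2.1}$$
Hence, for $\tau>0$, $p=P_Cz$ if and only if $p=P_C(p+\tau(z-p))$.

Projections and resolvents $T$ are firmly nonexpansive:
$$\|Tx-Ty\|^2+\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2 .$$
Equivalently, $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$. The same then holds for $I-T$. A mapping $D$ is $\eta$-inverse strongly monotone if and only if $I-2\eta D$ is nonexpansive. For a $k$-strict pseudocontraction $S$ and $p\in Fix(S)$,
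$$2\langle Sy-y,y-p\rangle\le-(1-k)\|Sy-y\|^2. \tag{2.2}$$

**Lemma 2.1.** [17] *Let $T$ be a strictly pseudocontractive (for instance, nonexpansive) self-mapping of a closed convex subset of a Hilbert space. Then $T$ is Lipschitz and $Fix(T)$ is closed and convex. If $x_n\rightharpoonup p$ and $x_n-Tx_n\to0$, then $Tp=p$.*

The next lemma is from [10]. We include a proof because we allow $\theta_n\in\{0,1\}$.

**Lemma 2.2.** *Let $d_n\ge0$, $\theta_n\in[0,1]$, $\sum\theta_n=\infty$, and $d_{n+1}\le(1-\theta_n)d_n+\theta_n\chi_n$ for large $n$. Suppose that $\limsup\chi_{n_j}\le0$ along every subsequence with $\liminf(d_{n_j+1}-d_{n_j})\ge0$. Then $d_n\to0$.*

*Proof.* Fix $\epsilon>0$. By hypothesis there is $\epsilon'>0$ such that, for large $n$, $\chi_n>\epsilon$ implies $d_{n+1}\le d_n-\epsilon'$. So for each large $n$, the numbers $m_n=(d_n-\epsilon)^+$ satisfy $m_{n+1}\le(1-\theta_n)m_n$ or $m_{n+1}\le(m_n-\epsilon')^+$. Thus $m_n$ eventually decreases to a limit. If the limit were positive, the second alternative would occur only finitely often, and the first would force $m_n\to0$. Hence $\limsup d_n\le\epsilon$. ∎

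**Lemma 2.3.** [18, 19] *A Lipschitz self-mapping of a separable Hilbert space is Gâteaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure.*

Such measures have full support, and their translates are again nondegenerate Gaussian measures. Fubini's theorem therefore gives the following consequence: for each $v$ there is a dense set of $z$ such that the mapping is Gâteaux differentiable at $z+tv$ for almost every $t\in\mathbb R$.

Let $V,V'$ be closed subspaces and $W=V\cap V'$. The cosine of their Friedrichs angle is
$$c(V,V')=\sup\{\langle x,y\rangle:\ x\in V\cap W^\perp,\ y\in V'\cap W^\perp,\ \|x\|,\|y\|\le1\}.$$
It vanishes exactly when $P_V$ and $P_{V'}$ commute [16]. For $h\in V\cap W^\perp$ we have $P_{V'}h\in V'\cap W^\perp$, so $\|P_{V'}h\|\le c(V,V')\|h\|$. Consequently
$$\operatorname{dist}(h,V')^2\ge(1-c(V,V')^2)\operatorname{dist}(h,W)^2,\quad h\in V. \tag{2.3}$$

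**Definition 2.4.** Let $H_1$ be separable, and let $Z$ be the set of points at which $P_C$ is Gâteaux differentiable. For $z\in Z$, let $V(z)$ be the closure of the range of $P_C'(z)$. Put
$$\mathcal V=\{V(z):z\in Z\},\qquad c(C)=\sup\{c(V,V'):V,V'\in\mathcal V\}.$$
If $H_1$ is not separable, put $c(C)=1$.

For a polyhedron, $\mathcal V$ consists of the direction spaces of the faces (Corollary 4.2). The next lemma says that every set with $c(C)<1$ behaves like a polyhedron in one respect.

**Lemma 2.5.** *If $c(C)<1$, then for all $z,v\in H_1$,*
$$P_C(z+v)-P_Cz\in\mathcal M(v):=\overline{\operatorname{conv}}\{P_Vv:V\in\mathcal V\}.$$

*Proof.* By continuity and Lemma 2.3, we may assume that $z+tv\in Z$ for all $t$ in a set $T\subseteq\mathbb R$ with null complement. Put
$$x(t)=P_C(z+tv),\qquad\nu(t)=z+tv-x(t).$$
For $t\in T$, write $\Lambda_t=P_C'(z+tv)$ and $V_t=V(z+tv)$. By (2.1), the function $h\mapsto\langle\nu(t),P_C(z+tv+h)\rangle$ is maximal at $h=0$. Differentiating gives $\nu(t)\perp V_t$.

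Let $\{g_i\}$ be a countable dense subset of $H_1$. Each graph $\{(t,\Lambda_tg_i):t\in T\}$ lies in a separable metric space, so it has at most countably many isolated points. Take $t\in T$ that is not the abscissa of an isolated point of any of these graphs.

Fix $i$ and put $h=\Lambda_tg_i\in V_t$. There are $t_j\to t$ in $T\setminus\{t\}$ with $\Lambda_{t_j}g_i\to h$, and so $\operatorname{dist}(h,V_{t_j})\to0$. By (2.3) and $c(C)<1$, there are $h_j\in V_t\cap V_{t_j}$ with $h_j\to h$. Both $\nu(t)$ and $\nu(t_j)$ are orthogonal to $h_j$. Hence
$$0=\Big\langle\frac{\nu(t_j)-\nu(t)}{t_j-t},\,h_j\Big\rangle\longrightarrow\langle v-\Lambda_tv,\ h\rangle .$$
The vectors $\Lambda_tg_i$ are dense in $V_t$, so $v-\Lambda_tv\perp V_t$. Since $\Lambda_tv\in V_t$, we obtain $x'(t)=P_{V_t}v$ for almost every $t$. As $x(\cdot)$ is Lipschitz, $x(1)-x(0)=\int_0^1x'(t)\,dt\in\mathcal M(v)$. ∎

**Lemma 2.6.** *Suppose $\min\{a_1,a_2\}\le1$, as is the case under (1.4). Then (1.5) has exactly one solution for each $(v,w)$. With $\omega=b_1b_2$ and $\theta=1/(1+|\omega|)$, its first component is the fixed point of the contraction*
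$$\Psi(x)=P_C\big((1-\theta)x+\theta\,[\,b_1P_C(b_2x+a_2v)+a_1w\,]\big).$$

*Proof.* By (2.1), the fixed points of $\Psi$ are exactly the first components of the solutions of (1.5). The hypothesis gives $\omega<1$.

If $x$ changes by $h$, firm nonexpansiveness shows that the square bracket changes by $\omega f$, where $\|f\|^2+\|h-f\|^2\le\|h\|^2$. The argument of the outer projection then changes by $\theta(|\omega|h+\omega f)$. Its norm is at most $\theta|\omega|\,\|h\|$ if $\omega\le0$, and at most $2\theta\omega\|h\|$ if $0<\omega<1$. Both factors are less than $1$. ∎

Thus any positive tolerance in (1.6) is reached after finitely many steps of $\Psi$, without further evaluations of $D_1$ or $D_2$.

## 3. Main Result

**Theorem 3.1.** *Let $C,A,B_i,D_i,S$ be as in Section 1, with $\Omega\ne\emptyset$, and let $K:C\to C$ be a $\rho$-contraction with $\rho\in[0,1)$. Let $\lambda,\xi>0$ with $\xi\|A\|^2<2$, and suppose that*
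$$a_1a_2+c(C)\,|1-a_1|\,|1-a_2|\le1 .$$
*Let $\{\alpha_n\},\{\beta_n\},\{\gamma_n\},\{\delta_n\},\{\varepsilon_n\}\subset[0,1]$ satisfy*

*(C1) $\beta_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)k\le\gamma_n$;*

*(C2) $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\varepsilon_n\to0$;*

*(C3) $0<\liminf\delta_n\le\limsup\delta_n<1-k$.*

*Then $\Omega$ is closed and convex, and the sequences generated by (1.6) satisfy*
$$x_n\to\bar x=P_\Omega K\bar x,\qquad w_n\to\bar y=P_C(\bar x-\mu_2D_2\bar x)$$
*in norm. The pair $(\bar x,\bar y)$ solves (1.1).*

Under (C1) we have $\delta_n\le(1-\beta_n)(1-k)$. So (C3) follows from conditions (i) and (iii) of Theorem D.

*Proof.* The argument has six steps.

**Step 1.** We show that $\Pi$ is nonexpansive for $\|\cdot\|_a$.

Consider two instances of (1.5). Let $v,w,x,y$ now denote the differences of the corresponding quantities, and put $\zeta_1=b_1y+a_1w$ and $\zeta_2=b_2x+a_2v$. Then $x$ is the difference of the projections of two points that differ by $\zeta_1$. The same holds for $y$ and $\zeta_2$. Moreover,
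$$\|(v,w)\|_a^2-\|(x,y)\|_a^2=Q(\zeta_1,x;\zeta_2,y):=Q_1(\zeta_1,y)+Q_2(\zeta_2,x),$$
where
$$Q_i(\zeta,p)=\frac{\|\zeta-b_ip\|^2}{a_i}-a_i\|p\|^2 .$$
We must prove that $Q\ge0$. Put
$$e=y-x,\quad\nu_1=\zeta_1-x,\quad\nu_2=\zeta_2-y,\quad\kappa=\frac1{a_1}+\frac1{a_2}-2,\quad q_i=\frac{b_i^2}{a_i}.$$
Expanding the squares gives the identity
$$Q=\kappa\|e\|^2+\frac{\|\nu_1\|^2-2b_1\langle\nu_1,e\rangle}{a_1}+\frac{\|\nu_2\|^2+2b_2\langle\nu_2,e\rangle}{a_2}+2\langle\nu_1,x\rangle+2\langle\nu_2,y\rangle. \tag{3.1}$$
We also have
$$\kappa-q_1-q_2=2-a_1-a_2,\qquad\kappa-q_1=\frac{1-a_1a_2}{a_2},\qquad\kappa-q_2=\frac{1-a_1a_2}{a_1}. \tag{3.2}$$

The last two terms of (3.1) are nonnegative because $P_C$ is firmly nonexpansive. Completing squares gives $Q\ge(2-a_1-a_2)\|e\|^2$, which settles the case $a_1+a_2\le2$.

Now let $a_1+a_2>2$. Then (1.4) forces $c(C)<1$. By symmetry we may assume $a_2>1$.

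*(a) We have $Q(\zeta_1,P_V\zeta_1;\zeta_2,P_{V'}\zeta_2)\ge0$ for all $V,V'\in\mathcal V$ and all $\zeta_1,\zeta_2\in H_1$.*

Here $x\in V$, $\nu_1\perp V$, $y\in V'$ and $\nu_2\perp V'$. So (3.1) gives
$$Q\ge\kappa\|e\|^2-q_1\operatorname{dist}(y,V)^2-q_2\operatorname{dist}(x,V')^2 .$$
Let $x^\circ,y^\circ$ be the components of $x,y$ orthogonal to $V\cap V'$. Write $\langle x^\circ,y^\circ\rangle=s\|x^\circ\|\|y^\circ\|$, with $s=0$ if either vector vanishes. Then $|s|\le c(C)$ and $\|e\|\ge\|y^\circ-x^\circ\|$. Also,
$$\operatorname{dist}(y,V)^2\le\operatorname{dist}(y^\circ,\mathbb Rx^\circ)^2=(1-s^2)\|y^\circ\|^2,$$
and likewise $\operatorname{dist}(x,V')^2\le(1-s^2)\|x^\circ\|^2$. By (1.4) and (3.2), $\kappa\ge q_i\ge0$. Therefore
$$Q\ge\big(\kappa-(1-s^2)q_2\big)\|x^\circ\|^2-2\kappa s\|x^\circ\|\|y^\circ\|+\big(\kappa-(1-s^2)q_1\big)\|y^\circ\|^2 .$$
This quadratic form has nonnegative diagonal coefficients. Its determinant is
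$$(1-s^2)\big[(\kappa-q_1)(\kappa-q_2)-s^2q_1q_2\big]=\frac{1-s^2}{a_1a_2}\big[(1-a_1a_2)^2-s^2b_1^2b_2^2\big],$$
which is nonnegative by (1.4). This proves (a).

*(b) We have $Q(\zeta_1,x;\zeta_2,y)\ge0$ whenever $x\in\mathcal M(\zeta_1)$ and $y\in\mathcal M(\zeta_2)$.*

The function $Q_2(\zeta_2,\cdot)$ is concave, since its quadratic coefficient is $(1-2a_2)/a_2<0$. Fix $V\in\mathcal V$ and $d,\zeta_2\in H_1$, and consider
$$\psi(y)=Q\big(y-d,P_V(y-d);\zeta_2,y\big)=\frac{\|d\|^2}{a_1}-2\langle d,y\rangle+Q_2\big(\zeta_2,P_V(y-d)\big).$$
This function is concave and continuous. By (a) it is nonnegative at every point $P_{V'}\zeta_2$ with $V'\in\mathcal V$, and hence on $\mathcal M(\zeta_2)$. Since $d$ is arbitrary,
$$Q(\zeta_1,P_V\zeta_1;\zeta_2,y)\ge0\quad\text{for all }\zeta_1\in H_1,\ V\in\mathcal V,\ y\in\mathcal M(\zeta_2).$$
Finally, $Q$ is concave and continuous in $x$ when $\zeta_1,\zeta_2,y$ are fixed. So the inequality extends from the points $P_V\zeta_1$ to all of $\mathcal M(\zeta_1)$, which proves (b).

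Lemma 2.5 and (b) complete Step 1.

**Step 2.** We show that $\Omega$ is closed and convex.

The mappings $R_i$ are nonexpansive, so $\mathcal N:C\times C\to C\times C$ is nonexpansive by Step 1. Since $I-\mu_iD_i=b_iI+a_iR_i$, the fixed points of $\mathcal N$ are exactly the solutions of (1.1). Hence $\mathcal G$ is the image of a convex set under a coordinate projection, and so is convex. It is closed because $G$ is continuous.

By Lemma 2.1, $Fix(S)$ and $\bar\Gamma=Fix(J_\lambda^{B_1})\cap A^{-1}Fix(J_\lambda^{B_2})$ are closed and convex. Thus $\bar x$ exists, and $\bar{\mathbf x}=(\bar x,\bar y)$ is a fixed point of $\mathcal N$.

**Step 3.** We derive the basic recursion (3.8).

Put
$$h_n=(I-J_\lambda^{B_2})Ax_n,\qquad g_n=x_n-\xi A^*h_n,\qquad(\hat u_n,\hat v_n)=\mathcal N(z_n,w_n),$$
$$t_n=\tfrac12(z_n+u_n),\qquad t_n'=\tfrac12(w_n+v_n),\qquad e_n=\varepsilon_n\alpha_n,\qquad d_n=\|(x_n,w_n)-\bar{\mathbf x}\|_a^2,$$
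$$r_n^2=\|h_n\|^2+\|g_n-J_\lambda^{B_1}g_n\|^2+\|(z_n,w_n)-(\hat u_n,\hat v_n)\|_a^2 .$$
Below, $M_1,M_2,\dots$ are positive constants independent of $n$.

Firm nonexpansiveness gives $\langle h_n,Ax_n-A\bar x\rangle\ge\|h_n\|^2$, and then
$$\|z_n-\bar x\|^2\le\|x_n-\bar x\|^2-\xi(2-\xi\|A\|^2)\|h_n\|^2-\|g_n-J_\lambda^{B_1}g_n\|^2 .$$
The mapping $\frac12(I+\mathcal N)$ is firmly nonexpansive. So its value at $(z_n,w_n)$ has squared distance at most $d_n-M_1r_n^2$ from $\bar{\mathbf x}$. This value differs from $(t_n,t_n')$ by at most $e_n/2$. Hence
$$\|(t_n,t_n')-\bar{\mathbf x}\|_a^2\le d_n-M_1r_n^2+e_n(d_n+2). \tag{3.3}$$

Since $x_n\in C$, we have $\|z_n-x_n\|\le\|J_\lambda^{B_1}g_n-g_n\|+\xi\|A\|\|h_n\|$. It follows that
$$\|z_n-x_n\|+\|x_n-J_\lambda^{B_1}x_n\|\le M_2r_n,\qquad\|t_n-x_n\|\le M_2(r_n+e_n). \tag{3.4}$$
Next, $\hat v_n=P_C(b_2\hat u_n+a_2R_2z_n)$ and $\bar y=P_C(b_2\bar x+a_2R_2\bar x)$. Thus
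$$\|w_n-\bar y\|\le\|w_n-\hat v_n\|+|b_2|\,\|\hat u_n-\bar x\|+a_2\|z_n-\bar x\|,$$
and so
$$d_n\le M_3(\|x_n-\bar x\|^2+r_n^2). \tag{3.5}$$

Let $\chi_n=\langle K\bar x-\bar x,y_n-\bar x\rangle$. From $\|p+q\|^2\le\|p\|^2+2\langle q,p+q\rangle$ and convexity,
$$\|y_n-\bar x\|^2\le\|t_n-\bar x\|^2+\alpha_n\big(\rho^2\|x_n-\bar x\|^2-\|t_n-\bar x\|^2\big)+2\alpha_n\chi_n .$$
For $\rho^2<\rho'<1$ we have
$$\rho'\|x_n-\bar x\|^2\le\|t_n-\bar x\|^2+\frac{\rho'}{1-\rho'}\|t_n-x_n\|^2 .$$
Together with (3.4) and (3.5), this yields $\sigma\in(0,1)$ such that
$$a_2\big(\rho^2\|x_n-\bar x\|^2-\|t_n-\bar x\|^2\big)\le-2\sigma d_n+M_4(r_n^2+e_n^2).$$
For large $n$ we have $M_4\alpha_n\le M_1/2$, $\varepsilon_n\le\sigma$ and $M_4e_n^2\le\varepsilon_n$. For such $n$, (3.3) gives
$$\|(y_n,t_n')-\bar{\mathbf x}\|_a^2\le(1-\sigma\alpha_n)d_n-\tfrac{M_1}2r_n^2+\alpha_n(2a_2\chi_n+3\varepsilon_n). \tag{3.6}$$

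Write $f_n=Sy_n-y_n$, so that $x_{n+1}=\beta_nx_n+(1-\beta_n)y_n+\delta_nf_n$. Expanding the square and using (2.2),
$$\|x_{n+1}-\bar x\|^2\le\beta_n\|x_n-\bar x\|^2+(1-\beta_n)\|y_n-\bar x\|^2-E_n, \tag{3.7}$$
where
$$E_n=\beta_n(1-\beta_n)\|x_n-y_n\|^2-2\beta_n\delta_n\|x_n-y_n\|\|f_n\|+\delta_n(1-k-\delta_n)\|f_n\|^2 .$$
By (C1), $\delta_n\le1-k$ and $\beta_n\delta_n\le(1-\beta_n)(1-k-\delta_n)$. Hence $E_n\ge0$.

Put $\theta_n=(1-\beta_n)\alpha_n$. Since $1-\beta_n\ge\delta_n$, conditions (C2) and (C3) give $\theta_n\to0$ and $\sum\theta_n=\infty$. Combining (3.6), (3.7) and the definition of $w_{n+1}$, we obtain for large $n$
$$d_{n+1}\le(1-\sigma\theta_n)d_n+\theta_n(2a_2\chi_n+3\varepsilon_n)-M_5r_n^2-a_2E_n. \tag{3.8}$$

**Step 4.** We show that the iterates are bounded.

By (3.3) and the definition of $y_n$, we have $\|y_n-\bar x\|\le M_6(1+\sqrt{d_n})$. So $2a_2\chi_n+3\varepsilon_n\le\frac\sigma2d_n+M_7$. For large $n$, (3.8) then gives
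$$d_{n+1}\le(1-\tfrac\sigma2\theta_n)d_n+M_7\theta_n\le\max\{d_n,\ 2M_7/\sigma\}.$$
Hence $\{d_n\}$ is bounded, and so are $\{t_n\}$, $\{y_n\}$, $\{f_n\}$ and $\{\chi_n\}$.

**Step 5.** We show that $\limsup\chi_{n_j}\le0$ whenever $\liminf(d_{n_j+1}-d_{n_j})\ge0$.

All limits in this step are taken along $\{n_j\}$. By (3.8), $r_n\to0$ and $E_n\to0$. By (3.4), $z_n-x_n\to0$, $x_n-J_\lambda^{B_1}x_n\to0$ and $y_n-x_n\to0$. Moreover,
$$\delta_n(1-k-\delta_n)\|f_n\|^2\le E_n+2\|x_n-y_n\|\|f_n\|\to0,$$
so $f_n\to0$ by (C3).

Pass to a further subsequence along which $\chi_n$ tends to its upper limit and $(x_n,w_n)\rightharpoonup(p,p')$. Then $y_n\rightharpoonup p$, $z_n\rightharpoonup p$ and $Ax_n\rightharpoonup Ap$. Lemma 2.1, applied to $S$, $J_\lambda^{B_1}$, $J_\lambda^{B_2}$ and $\mathcal N$, gives $p\in\Omega$. The upper limit therefore equals $\langle K\bar x-\bar x,p-\bar x\rangle$, which is at most $0$ by (1.2).

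**Step 6.** We show that $d_n\to0$.

Drop the last two terms of (3.8). Apply Lemma 2.2 with $\sigma\theta_n$ in place of $\theta_n$ and $(2a_2\chi_n+3\varepsilon_n)/\sigma$ in place of $\chi_n$. Its hypothesis holds by Step 5. Hence $x_n\to\bar x$ and $w_n\to\bar y$. ∎

**Theorem 3.2.** *Let $H_1$ be separable, and let $C$ be neither an affine subspace nor contained in a line. Suppose that $\mu_i,\eta_i>0$ violate (1.4). Then there are strongly monotone, $\eta_i$-inverse strongly monotone mappings $D_i:H_1\to H_1$ for which $\mathcal G$ is nonempty and not convex. For these mappings, with $S=I$, $B_1=0$, $B_2=0$ and a suitable constant mapping $K$, no point satisfies (1.2).*

*Proof.* Since (1.4) fails, $a_1+a_2>2$. The argument has three steps.

**Step 1.** We find $V,V'\in\mathcal V$, $x\in V$ and $y\in V'$ such that
$$\|x-b_1P_Vy\|<a_1\|y\|,\qquad\|y-b_2P_{V'}x\|<a_2\|x\|. \tag{3.9}$$

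*Case 1: $c(C)>0$.* Choose $V,V'\in\mathcal V$ with $c(V,V')$ positive and close to $c(C)$, and put $W=V\cap V'$. The operator $T=P_VP_{V'}$ on $V\cap W^\perp$ is positive and self-adjoint, with norm $c(V,V')^2$. The number $1$ is not an eigenvalue of $T$, so it is not an isolated point of the spectrum. Hence the spectrum contains a point $s^2$, with $0<s<1$ so close to $c(C)$ that
$$a_1a_2+s|b_1b_2|>1 .$$

Take unit vectors $x_j\in V\cap W^\perp$ with $Tx_j-s^2x_j\to0$, and put $y_j=P_{V'}x_j/s$. Then $\|y_j\|\to1$ and $P_Vy_j-sx_j\to0$. So (3.9) holds for $x=rx_j$, $y=y_j$ and large $j$, provided that $r>0$ and
$$|r-b_1s|<a_1,\qquad|r^{-1}-b_2s|<a_2. \tag{3.10}$$

Put $l_i=b_is-a_i$ and $m_i=b_is+a_i=1-(1-s)b_i$. Then $l_i<1$ and $m_i>0$. If $b_1b_2\le0$, then
$$m_1m_2-1=(1-s)(a_1a_2-1-sb_1b_2)>0 .$$
Otherwise $b_1,b_2<0$, and $m_1,m_2>1$. In both cases $l_1^+l_2^+<1<m_1m_2$. Thus $1$ is the product of a point of $(l_1^+,m_1)$ and a point of $(l_2^+,m_2)$, which gives (3.10).

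*Case 2: $c(C)=0$.* Now $a_1a_2>1$, and the projections $P_V$, $V\in\mathcal V$, commute.

We claim that $\mathcal V$ has two distinct nonzero members. Otherwise $\mathcal V\subseteq\{\{0\},V_0\}$ for some $V_0$, and Lemma 2.5 gives $P_C(z+v)-P_Cz\in[0,1]\,P_{V_0}v$ for all $z,v$. In particular, $C$ lies in a translate of $V_0$. As $C$ is not affine, this translate contains a point $z\notin C$. Let $p=P_Cz$. Every $p'\in C$ then satisfies $p'-p=t(p'-z)$ for some $t\in[0,1)$. So $C$ lies on the line through $p$ and $z$, a contradiction.

Choose nonzero $V,V'\in\mathcal V$ with $V\not\subseteq V'$. By commutativity there is a unit vector $g\in V\cap V'^\perp$.

If $V\cap V'=\{0\}$, then $V\perp V'$. In this case (3.9) holds for a unit vector $y\in V'$ and $x=rg$ with $1/a_2<r<a_1$.

Otherwise take a unit vector $y\in V\cap V'$ and a number $r$ with $1/a_1<2r<a_2$. Put $x=(1-r\epsilon^2)y+\epsilon g$. Then
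$$\|x-b_1P_Vy\|^2-a_1^2\|y\|^2=(1-2a_1r)\epsilon^2+O(\epsilon^4),$$
$$\|y-b_2P_{V'}x\|^2-a_2^2\|x\|^2=a_2(2r-a_2)\epsilon^2+O(\epsilon^4).$$
So (3.9) holds for small $\epsilon>0$.

**Step 2.** We find points $\zeta_i,\zeta_i'$ whose projections $p_i=P_C\zeta_i$ and $p_i'=P_C\zeta_i'$ satisfy
$$\|\zeta_1'-\zeta_1-b_1(p_2'-p_2)\|<a_1\|p_2'-p_2\|,\qquad\|\zeta_2'-\zeta_2-b_2(p_1'-p_1)\|<a_2\|p_1'-p_1\|. \tag{3.11}$$

Write $V=V(z)$ and $\Lambda=P_C'(z)$, and put $g=b_1(y-P_Vy)\in V^\perp$. Firm nonexpansiveness gives $\|\Lambda g\|^2\le\langle\Lambda g,g\rangle=0$. For $h\in H_1$ and $\tau>0$, set
$$z_t=z+t(h+g/\tau),\qquad\zeta_1(t)=P_Cz_t+\tau(z_t-P_Cz_t).$$
Then $P_C\zeta_1(t)=P_Cz_t$. The derivatives of $\zeta_1(t)$ and $P_C\zeta_1(t)$ at $t=0$ are $\Lambda h+g+\tau(h-\Lambda h)$ and $\Lambda h$. By choosing first $h$ and then $\tau$, we make them as close as we wish to $x+g$ and $x$.

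In the same way there is a curve $\zeta_2(t)$ for which the two derivatives are close to $y+b_2(x-P_{V'}x)$ and $y$. Note that $x+g-b_1y=x-b_1P_Vy$, and similarly for the second curve. The inequalities (3.9) are strict and homogeneous. So (3.11) holds for $\zeta_i=\zeta_i(0)$, $\zeta_i'=\zeta_i(t)$ and small $t>0$.

**Step 3.** We construct $D_1$ and $D_2$.

By (3.11), $p_i\ne p_i'$, and there are affine strict contractions $R_1,R_2$ of $H_1$, with linear parts of rank at most one, such that
$$b_1p_2+a_1R_1p_2=\zeta_1,\qquad b_1p_2'+a_1R_1p_2'=\zeta_1',$$
$$b_2p_1+a_2R_2p_1=\zeta_2,\qquad b_2p_1'+a_2R_2p_1'=\zeta_2'.$$
The mappings $D_i=(I-R_i)/(2\eta_i)$ are strongly monotone and $\eta_i$-inverse strongly monotone. Both $(p_1,p_2)$ and $(p_1',p_2')$ solve (1.1).

By connectedness, there is a point $u$ of the open segment $(p_1,p_1')$ with $P_C(u-\mu_2D_2u)\notin\{p_2,p_2'\}$. If $u\in\mathcal G$, replace $R_1$ by
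$$R_1+\epsilon\operatorname{dist}(\cdot,\{p_2,p_2'\})\,(p_1'-p_1).$$
For small $\epsilon>0$ this is still a strict contraction, and the two solutions are preserved. The point that is projected last in the computation of $Gu$ moves by a nonzero multiple of $p_1'-p_1$. By (2.1), every $\zeta$ with $P_C\zeta=u$ satisfies $\zeta-u\perp p_1'-p_1$. So after the replacement $Gu\ne u$.

In either case, $p_1,p_1'\in\mathcal G$ and $u\notin\mathcal G$. Take $K\equiv u$, $S=I$, $B_1=0$ and $B_2=0$, so that $\Omega=\mathcal G$. If $\bar x$ satisfied (1.2), a convex combination of the inequalities for $p=p_1$ and $p=p_1'$ would give $\|u-\bar x\|^2\le0$. This is impossible. ∎

Theorem 3.2 rules out the conclusion of Theorem 3.1 for every scheme, since a point satisfying (1.2) need not exist. It makes no assertion about the difficulty of finding an arbitrary point of $\Omega$.

## 4. Consequent Results

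**Corollary 4.1.** *Let $H_1$ be a separable space $L^2$ over a $\sigma$-finite measure. Let $C=\{x:\ell\le x\le m\ \text{a.e.}\}$ be nonempty, where $\ell,m$ are measurable with values in $[-\infty,\infty]$. Then $c(C)=0$, so (1.4) becomes*
$$\mu_1\mu_2\le4\eta_1\eta_2 .$$
*In this range $\Pi(v,w)=(x,y)$ is given by*
$$\tilde y=P_C\Big(\frac{a_1b_2w+a_2v}{1-b_1b_2}\Big),\qquad x=P_C(b_1\tilde y+a_1w),\qquad y=P_C(b_2x+a_2v).$$

*Proof.* The projection $P_C$ is pointwise truncation. Let $z\in Z$ and $E=\{\ell<z<m\}$. By dominated convergence, the one-sided derivatives of $P_C$ at $z$ may be computed pointwise. On $E$, the derivative in direction $h$ equals $h$. At each point outside $E$, the derivative vanishes in at least one of the directions $\pm h$. Linearity gives $P_C'(z)h=1_Eh$. These projections commute, so $c(C)=0$.

For the formula we argue pointwise, with $P$ the projection onto an interval. The function
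$$F(x)=x-b_1P(b_2x+a_2v)-a_1w$$
is strictly increasing, because $b_1b_2<1$. By (2.1), $\tilde y=P(b_1b_2\tilde y+a_1b_2w+a_2v)$, so the zero of $F$ is $b_1\tilde y+a_1w$. The solution of $x=P(x-F(x))$ is the projection of this zero. ∎

This covers boxes, the nonnegative orthant and obstacle constraints. For such sets, one of the ratios $\mu_i/\eta_i$ may be arbitrarily large if the other is small enough.

**Corollary 4.2.** *Let $H_1$ be separable, and let $C$ be an intersection of finitely many closed half-spaces. Let $V_F$ denote the direction space of a nonempty face $F$, with $F=C$ allowed. Then*
$$c(C)=\max_{F,F'}c(V_F,V_{F'})<1 .$$
*For $a_1<1$, condition (1.4) reads*
$$a_2\le1+\frac{1-a_1}{a_1+c(C)(1-a_1)},$$
*and this bound exceeds $2-a_1$.*

*Proof.* Let $N_F$ be the normal cone of $C$ at the relative interior points of $F$; it spans $V_F^\perp$. The convex sets $F+N_F$ have nonempty interior and cover $H_1$. On $F+N_F$, the mapping $P_C$ is the projection onto the affine hull of $F$.

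At a point of $Z\cap(F+N_F)$, the derivative agrees with $P_{V_F}$ on all directions pointing into $F+N_F$, and these directions span $H_1$. Hence $\mathcal V=\{V_F\}$. Each $V_F$ has finite codimension, so each supremum $c(V_F,V_{F'})$ is attained and is less than $1$. The last assertion is a rearrangement of (1.4). ∎

**Corollary 4.3.** *Let $H_1=\mathbb R^d$.*

*(a) $c(C)<1$ if and only if $C$ is a polyhedron.*

*(b) $c(C)=0$ if and only if $C$ is a product of closed intervals in some orthonormal basis. The intervals may be unbounded or reduce to points.*

*In particular, $C$ is a polyhedron if and only if there are parameters with $a_1+a_2>2$ for which $\mathcal G$ is convex for all $\eta_i$-inverse strongly monotone $D_i$.*

*Proof.* The "if" parts of (a) and (b) are Corollaries 4.2 and 4.1.

(a) Let $c(C)<1$. Working in the affine hull, we may assume that $C$ has interior points. By (2.3), distinct $V,V'\in\mathcal V$ satisfy $\|P_V-P_{V'}\|\ge\sqrt{1-c(C)^2}$. So $\mathcal V$ is finite, by compactness.

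Let $p$ be a boundary point with a unique outer unit normal $\nu$, and let $\langle v,\nu\rangle>0$. The one-sided derivative of $P_C$ at a point of $C$ is the projection onto the tangent cone [20]. Hence $(P_C(p+tv)-p)/t\to P_{\nu^\perp}v$ as $t\downarrow0$, and Lemma 2.5 gives $P_{\nu^\perp}v\in\mathcal M(v)$.

All orthogonal projections of $v$ onto subspaces lie on the sphere with diameter $[0,v]$. By strict convexity of the ball, $P_{\nu^\perp}v=P_Vv$ for some $V\in\mathcal V$. A half-space is not covered by finitely many proper subspaces, so $\nu^\perp\in\mathcal V$. Thus only finitely many such normals occur. A closed convex set with interior points is the intersection of its supporting half-spaces at the points with a unique normal [21, Theorem 18.8]. So $C$ is a polyhedron.

(b) If $c(C)=0$, the commuting projections $P_V$ are diagonal in a common orthonormal basis. By Lemma 2.5, changing one coordinate of $z$ changes only that coordinate of $P_Cz$. So $P_C$ acts coordinatewise, and its range $C$ is a product of intervals.

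The final assertion follows from (a), Corollary 4.2, Steps 1 and 2 of the proof of Theorem 3.1, and Theorem 3.2. ∎

**Corollary 4.4.** *Let $C$ be a closed affine subspace. Then Theorem 3.1 remains true with (1.4) replaced by*
$$\frac{\eta_1}{\mu_1}+\frac{\eta_2}{\mu_2}\ge1 .$$
*If $H_1$ is separable, $C$ has more than one point and this inequality fails, then the conclusions of Theorem 3.2 hold.*

*Proof.* The inequality says that $\kappa\ge0$, and it implies $\min\{a_1,a_2\}\le1$. In (3.1), the vectors $x,y$ lie in the direction space $V$ of $C$, and $\nu_1,\nu_2\perp V$. So $Q\ge\kappa\|e\|^2\ge0$. Steps 2–6 of the proof of Theorem 3.1 use (1.4) only through the nonexpansiveness of $\Pi$.

If $\kappa<0$, then $2a_1-1$ and $2a_2-1$ are positive and their product exceeds $1$. Choose $r$ with $1/(2a_2-1)<r<2a_1-1$. Then (3.9) holds with $V'=V$, any nonzero $y\in V$, and $x=-ry$. Steps 2 and 3 of the proof of Theorem 3.2 now apply. ∎

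**Remark 4.5.** Some change in scheme (1.3) is unavoidable. Take $H_1=H_2=C=\mathbb R$, $A=I$, $B_i=0$, $D_1=0$, $D_2=I/\eta_2$, $S=-I$ and $K=0$, with $\beta_n=\delta_n=\frac12$ and $\gamma_n=0$. Then $\Omega=\{0\}$, and (1.3) becomes
$$x_{n+1}=\tfrac12\big(1+(1-\alpha_n)(2a_2-1)\big)x_n .$$
If $a_2>1$ and $\alpha_n\to0$, this diverges for every $x_0\ne0$, however small $a_1$ is.
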